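\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Partial-Information Equilibrium\\ in a Mean-Variance Portfolio Selection Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the game of Huang and Sun, in which $N$ mean-variance investors with relative performance concerns trade one stock. The expected return is hidden, takes one of two values, and is either constant or a Markov chain. Huang and Sun express a Nash equilibrium and its value functions through two degenerate Cauchy problems. We give an elementary proof of their result that covers both cases at once. The unique bounded solutions of the Cauchy problems are linear combinations of $\E[\log L]$ and $\E[L\log L]$, where $L$ is built from a linear stochastic differential equation and is {\it affine} in the investors' belief. Smoothness thus reduces to differentiation under an expectation. The equilibrium property then follows from a covariance computation, which shows that square-integrable deviations of duration $h$ gain at most $O(h^2)$. No existence theory for parabolic equations, derivative of a stochastic flow, or extended Hamilton-Jacobi-Bellman equation is needed.
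\end{abstract}

\textbf{MSC (2020):} 91G10, 91A15, 93E11.
\smallskip

\textbf{Keywords:} mean-variance criterion, relative performance, hidden drift, time inconsistency.

\section{Introduction}

An investor who does not know a stock's expected return has to learn it from prices, and her belief then becomes a source of risk. If she is also judged against her peers, her response to this risk depends on theirs. Huang and Sun \cite{HS} found an equilibrium for mean-variance investors in this situation. The purpose of this paper is to prove their result with basic It\^o calculus alone.

In \cite{HS}, $N$ investors trade a stock whose unobserved expected return is $\mu_1$ or $\mu_2$. It either stays fixed or alternates as a Markov chain. Each investor evaluates the mean and the variance of her terminal wealth net of fractions of the average wealth. This criterion is time-inconsistent, and a Nash equilibrium requires that nobody gain, to first order, from a brief deviation. The main result of \cite{HS} (Theorem 3.2 there for a constant return, and Theorem 4.2 for an alternating one) gives such an equilibrium and its value functions. The formulas involve two Cauchy problems in time and the posterior probability $p$, both degenerate at $p=0$ and $p=1$.

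The proof in \cite{HS} has several stages. Feller's test keeps the posterior away from the endpoints. After a change of measure, the first Cauchy problem is solved by a theorem of Heath and Schweizer \cite{HS00}, which rests on the theory of uniformly parabolic equations. The derivative of the solution is bounded by differentiating the posterior in its initial value, as in Friedman \cite{Friedman}, and the second problem is solved by another appeal to \cite{HS00}. An ansatz then solves a system of $2N$ extended Hamilton-Jacobi-Bellman (HJB) equations, to which the verification argument of Bj\"ork et al.\ \cite{BKM} is applied. The recent study of this game by Chouhan and Thirumulanathan \cite[Section 2.7]{CT} quotes from \cite{HS} both the equilibrium and the classical solvability of the first Cauchy problem.

Our proof rests on two observations. First, {\it the belief can be treated as a parameter instead of a state}. We take a linear system of two stochastic differential equations (SDEs) that does not involve $p$, with solution $(\ell_1,\ell_2)$, and set $L=p\ell_1+(1-p)\ell_2$. The functions $\E[\log L]$ and $\E[L\log L]$ are smooth in $p\in[0,1]$ because $L$ is affine in $p$. One application of It\^o's formula, with $p$ held fixed, shows that they yield the solutions of both Cauchy problems (Lemma~\ref{lem:fv} and Corollary~\ref{cor:Cauchy}). The degeneracy plays no part in this construction.

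Second, {\it the gain from the candidate strategy is, up to scale, a constant plus the It\^o integral of the estimated Sharpe ratio}. By It\^o's isometry, the leading effects of a deviation on the mean and on the variance therefore cancel. This replaces the extended HJB system and its verification. We obtain the theorems of \cite{HS} for all parameters allowed there, together with an explicit $O(h^2)$ bound on the gain from any square-integrable deviation of small duration $h$ (Theorem~\ref{thm:main}). Uniqueness for the Cauchy problems is understood among bounded solutions. The solutions in \cite{HS} belong to this class, and some growth restriction is necessary (Remark~\ref{rem:bounded}).

Several ingredients come from earlier work. Our linear system is a two-state version, run in reversed time, of Pardoux's backward equation of nonlinear filtering \cite{Pardoux79,Pardoux82}. The linearity of the unnormalized filter was exploited in portfolio choice by Sass and Haussmann \cite{SH}, among others. The form of the single-investor strategy and its link to anticipated gains are due to Basak and Chabakauri \cite{BC}, and our covariance computation is an elementary instance of the spike variation method of Hu et al.\ \cite{HJZ}. For the present game, \cite[Proposition 4.9]{CT} already relates the mean and the variance of the equilibrium gain to two relative entropies, and \cite[Remark 2.5(b)]{CT} notes that the equilibrium condition holds in a uniform form. Our contribution is to use the time-reversed linear system to {\it construct} the classical solutions, and so to obtain a short self-contained proof of the whole theorem.

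Section~\ref{sec:setup} describes the game. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:discuss} draws two consequences. Appendix~\ref{sec:aux} proves the auxiliary results and Appendix~\ref{sec:proof} proves the theorem.

\section{The Setup}\label{sec:setup}

Fix $T>0$, $r\ge0$, $\sigma>0$, $\mu_1>\mu_2$, and $q_1,q_2\ge0$. The riskfree rate is $r$. A stock $S$ has volatility $\sigma$, and its expected return is a Markov chain, independent of the driving noise, that jumps from $\mu_1$ to $\mu_2$ at rate $q_1$ and back at rate $q_2$. The constant case of \cite{HS} is $q_1=q_2=0$, and the alternating case is $q_1,q_2>0$. Introduce the Sharpe ratios $m_j:=(\mu_j-r)/\sigma$, the constant $K:=\max\{|m_1|,|m_2|\}$, and, for $p\in[0,1]$,
\[
m(p):=pm_1+(1-p)m_2,\qquad \beta(p):=(m_1-m_2)p(1-p),\qquad \eta(p):=q_2(1-p)-q_1p.
\]
In the notation of \cite{HS}, $m(p)=(\theta(p)-r)/\sigma$.

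Investors observe the filtration $\F^S$ of the stock. Let $P(u)$ be the posterior probability that the expected return at time $u$ is $\mu_1$, and let $\pi_i(u)$ be the amount that investor $i\in\{1,\dots,N\}$ holds in the stock. The theorems of \cite{HS} are stated for the dynamics
\begin{align}
dP(u)&=\eta(P(u))\,du+\beta(P(u))\,dW(u), & P(t)&=p\in(0,1),\label{P}\\
dX_i(u)&=rX_i(u)\,du+\sigma\pi_i(u)\big(m(P(u))\,du+dW(u)\big), & X_i(t)&=x_i\in\R,\label{X}
\end{align}
on $[t,T]$, where the innovation process $W$ is an $\F^S$-Brownian motion. Equation \eqref{P} is the classical filter of Wonham \cite{Wonham}. We likewise take \eqref{P}--\eqref{X} as the model; Lemma~\ref{lem:Y} below checks that $P$ is well defined and stays in $(0,1)$.

Bold letters denote $N$-tuples and a bar denotes the average over investors, as in $\bm x=(x_1,\dots,x_N)$ and $\overline x=\frac1N\sum_jx_j$. A strategy $\pi_i$ is {\it admissible} if it is $\F^S$-progressively measurable and $\E^{t,\bm x,p}\int_t^T\pi_i(u)^2du<\infty$, where the superscript indicates the initial state. A tuple $\bm\pi$ is {\it Markov} if each $\pi_i(u)$ is a Borel function of $(u,\bm X(u),P(u))$. Given $\gamma_i>0$ and $\lambda_i^M,\lambda_i^V\in[0,1)$, the objective of investor $i$ is
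\begin{equation}\label{J}
J_i\big(t,\bm x,p,\{\pi_j\}_{j\ne i},\pi_i\big):=\E^{t,\bm x,p}\big[X_i(T)-\lambda_i^M\overline X(T)\big]-\frac{\gamma_i}{2}\Var^{t,\bm x,p}\big[X_i(T)-\lambda_i^V\overline X(T)\big].
\end{equation}
Whenever feedback functions are inserted in \eqref{J}, it is understood that \eqref{X} has a solution with admissible holdings. We write $\pi_i\otimes_s\pi_i^*$ for the strategy that follows $\pi_i$ before time $s$ and $\pi_i^*$ from then on.

\begin{definition}[{\cite[Definition 3.2]{HS}}]\label{def:E}
An admissible Markov tuple $\bm\pi^*$ is a Nash equilibrium if, for every $(t,\bm x,p)\in[0,T)\times\R^N\times(0,1)$, every admissible Markov tuple $\bm\pi$, and every $i$,
\begin{equation}\label{E}
\liminf_{h\downarrow0}\frac{J_i\big(t,\bm x,p,\{\pi^*_j\}_{j\ne i},\pi^*_i\big)-J_i\big(t,\bm x,p,\{\pi^*_j\}_{j\ne i},\pi_i\otimes_{t+h}\pi^*_i\big)}{h}\ge0.
\end{equation}
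\end{definition}

\section{Analysis under Partial Information}\label{sec:analysis}

The equilibrium is expressed through the constants
\begin{equation}\label{kappa}
\kappa_i:=\frac{1-\lambda_i^M/N}{\gamma_i(1-\lambda_i^V/N)},\qquad
k_i:=\kappa_i+\frac{\lambda_i^V}{1-\overline\lambda^V}\,\overline\kappa,\qquad
\nu_i:=\kappa_i+\frac{\lambda_i^V-\lambda_i^M}{1-\overline\lambda^V}\,\overline\kappa .
\end{equation}
With $\cD:=\partial_t+\eta\,\partial_p+\frac12\beta^2\partial_{pp}$, the two Cauchy problems of \cite{HS}, posed on $[0,T)\times(0,1)$, are
\begin{align}
\cD c_i-\beta m\,\partial_pc_i+\kappa_im^2&=0, & c_i(T,\cdot)&=0,\label{Cauchy}\\
\cD C_i+\Big(\nu_i-\frac{\gamma_i\kappa_i^2}{2}\Big)m^2-\beta m\Big(\partial_pc_i+\frac{\lambda_i^V-\lambda_i^M}{1-\overline\lambda^V}\,\overline{\partial_pc}\Big)&=0, & C_i(T,\cdot)&=0.\label{Cauchy'}
\end{align}
A {\it classical} solution belongs to $C^{1,2}([0,T)\times(0,1))$ and is continuous on $[0,T]\times(0,1)$. Uniqueness will come from the following standard fact, proved in Section~\ref{subsec:Y}.

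\begin{lemma}\label{lem:Y}
Let $b=\eta$ or $b=\eta-\beta m$, and fix $(t,p)\in[0,T)\times(0,1)$.
\begin{itemize}
\item[(i)] The SDE $dY=b(Y)\,du+\beta(Y)\,dW$, $Y(t)=p$, has a unique strong solution on $[t,T]$, and it stays in $(0,1)$ a.s.
\item[(ii)] If $\rho$ is bounded and $w$ is a bounded classical solution of $\partial_tw+b\,\partial_pw+\frac12\beta^2\partial_{pp}w+\rho=0$ with $w(T,\cdot)=0$, then $w(t,p)=\E\int_t^T\rho(u,Y(u))\,du$.
\end{itemize}
\end{lemma}

For existence, take any standard Brownian motion $B$ and consider the linear system
\begin{equation}\label{ell}
\begin{aligned}
d\ell_1&=q_1(\ell_2-\ell_1)\,ds+m_1\ell_1\,dB, &\qquad \ell_1(0)&=1,\\
d\ell_2&=q_2(\ell_1-\ell_2)\,ds+m_2\ell_2\,dB, & \ell_2(0)&=1.
\end{aligned}
\end{equation}
Set
\[
L(s,p):=p\,\ell_1(s)+(1-p)\,\ell_2(s),\qquad (s,p)\in[0,T]\times[0,1].
\]
As motivation only, one may think of $\ell_j(s)$ as the likelihood of a return path of length $s$, read backward, given that the hidden chain starts from $\mu_j$. Then $L$ is the likelihood under the prior $p$. Increasing $s$ extends the path at its beginning, where the belief is the fixed number $p$. This is why the coefficients of the Cauchy problems appear, evaluated at $p$, in the next result. Its proof is in Section~\ref{subsec:fv}.

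\begin{lemma}\label{lem:fv}
The process $L$ is strictly positive. The functions
\begin{equation}\label{fv}
f(t,p):=-2\,\E\big[\log L(T-t,p)\big],\qquad v(t,p):=2\,\E\big[L(T-t,p)\log L(T-t,p)\big]
\end{equation}
are of class $C^{1,2}$ on the closed rectangle $[0,T]\times[0,1]$, vanish at $t=T$, and satisfy
\begin{equation}\label{PDE}
\cD f=-ma\quad\hbox{and}\quad \cD v=-m^2,\qquad\hbox{where}\quad a:=m-\beta\,\partial_pf .
\end{equation}
In particular, $f$, $v$, $\partial_pf$, and $a$ are bounded.
\end{lemma}

Both Cauchy problems are now solved by taking linear combinations; see Section~\ref{subsec:cor}.

\begin{corollary}\label{cor:Cauchy}
For $i=1,\dots,N$, the unique bounded classical solutions of \eqref{Cauchy} and \eqref{Cauchy'} are
\[
c_i=\kappa_if\qquad\hbox{and}\qquad C_i=\nu_if-\frac{\gamma_i\kappa_i^2}{2}\,v .
\]
\end{corollary}

The main result follows. It contains \cite[Theorem 3.2]{HS} (take $q_1=q_2=0$) and \cite[Theorem 4.2]{HS} (take $q_1,q_2>0$), and is proved in Appendix~\ref{sec:proof}.

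\begin{theorem}\label{thm:main}
In the setup of Section~\ref{sec:setup}, let $c_i$ and $C_i$ be the unique bounded classical solutions of \eqref{Cauchy} and \eqref{Cauchy'}. The strategies
\begin{equation}\label{NE}
\pi_i^*(t,p):=\frac{e^{-r(T-t)}}{\sigma}\bigg\{k_i\,m(p)-\beta(p)\Big(\partial_pc_i+\frac{\lambda_i^V}{1-\overline\lambda^V}\,\overline{\partial_pc}\Big)(t,p)\bigg\},\quad i=1,\dots,N,
\end{equation}
form a Nash equilibrium, with value functions
\begin{equation}\label{value}
V_i(t,\bm x,p):=J_i\big(t,\bm x,p,\{\pi^*_j\}_{j\ne i},\pi^*_i\big)=e^{r(T-t)}\big(x_i-\lambda_i^M\overline x\big)+C_i(t,p).
\end{equation}
More precisely, if $0<h\le T-t$ and $4K^2h\le1$, every admissible $\pi_i$, Markov or not, satisfies
\begin{equation}\label{h2}
J_i\big(t,\bm x,p,\{\pi^*_j\}_{j\ne i},\pi_i\otimes_{t+h}\pi^*_i\big)-V_i(t,\bm x,p)\le 2\gamma_i\kappa_i^2K^4h^2 .
\end{equation}
\end{theorem}

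\begin{remark}\label{rem:bounded}
The solutions used in \cite[Lemma 3.3 and Corollary 3.1]{HS} are bounded, so they coincide with ours. The uniqueness assertions there mention no growth condition, but one is needed. Indeed, for $q_1=q_2=0$, the substitution $y=\log\frac{p}{1-p}$ turns the homogeneous version of \eqref{Cauchy} into
\[
\partial_tw-\tfrac12(m_1^2-m_2^2)\,\partial_yw+\tfrac12(m_1-m_2)^2\,\partial_{yy}w=0,\qquad y\in\R .
\]
This is the heat equation in reversed time and a moving frame. By Tychonoff's example \cite{Tychonoff}, it has nonzero smooth solutions that vanish at $t=T$.
\end{remark}

\section{Discussion}\label{sec:discuss}

\subsection{The Size of Intertemporal Hedging}
The two terms of \eqref{NE} are the myopic and hedging demands of \cite{BC,HS}. Formula \eqref{fv} makes the second one explicit. Since $p(1-p)\partial_pL/L=p\ell_1/L-p$, we have
\[
\pi_i^*(t,p)=\frac{k_i\,e^{-r(T-t)}}{\sigma}\Big\{m(p)+2(m_1-m_2)(\widetilde p-p)\Big\},\qquad
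\widetilde p:=\E\bigg[\frac{p\,\ell_1(T-t)}{L(T-t,p)}\bigg]\in(0,1).
\]
Thus the hedging demand is at most $2k_i(\mu_1-\mu_2)/\sigma^2$ in absolute value, whatever the horizon and the switching rates. When $q_1=q_2=0$, we have $\ell_j(s)=\exp(m_jB(s)-m_j^2s/2)$. The equilibrium and its value functions are then given by one-dimensional Gaussian integrals.

\subsection{A Known Constant Return}
Our proofs also apply when $\mu_1=\mu_2$. In that case $m$ is constant, $\ell_1=\ell_2$, and $f=v=m^2(T-t)$. The hedging demand vanishes, and Theorem~\ref{thm:main} reduces to the full-information result \cite[Theorem 3.1]{HS}. The other benchmark in \cite{HS}, an alternating return that is observed, is not treated here.

\appendix
\section{Proofs of Auxiliary Results}\label{sec:aux}

Besides basic It\^o calculus, we use one textbook result. An SDE with globally Lipschitz coefficients and a deterministic initial value has a unique strong solution, and the supremum of its norm over a bounded time interval has finite moments of all orders \cite[Theorems 5.2.5 and 5.2.9, Problem 5.3.15]{KS}.

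\subsection{Proof of Lemma~\ref{lem:Y}}\label{subsec:Y}
(i) Extend $b$ and $\beta$ from $[0,1]$ to Lipschitz functions on $\R$. It suffices to show that the resulting solution $Y$ stays in $(0,1)$, for which we use the usual Lyapunov argument. Let $\psi(y):=-\log(y(1-y))>0$. On $(0,1)$, the functions $\beta\psi'$ and $\beta^2\psi''$ are bounded, and
\[
\eta(y)\psi'(y)=-\frac{\eta(y)}{y}+\frac{\eta(y)}{1-y}\le q_1+q_2 .
\]
Hence $b\psi'+\frac12\beta^2\psi''\le A$ for a constant $A>0$. For $n>\psi(p)$, let $\tau_n$ be the first time that $\psi(Y)$ reaches $n$. It\^o's formula gives
\[
n\,\PP(\tau_n\le T)\le\E\big[\psi(Y(\tau_n\wedge T))\big]\le\psi(p)+AT.
\]
A path that leaves $(0,1)$ by time $T$ has $\tau_n\le T$ for all such $n$, so these paths form a null set.

(ii) By (i) and It\^o's formula, $w(u,Y(u))+\int_t^u\rho(s,Y(s))\,ds$ is a local martingale on $[t,T)$. It is bounded, hence a martingale. Take expectations and let $u\uparrow T$. \qed

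\subsection{Proof of Lemma~\ref{lem:fv}}\label{subsec:fv}
Let $\mathcal E_j(s):=\exp\big(m_jB(s)-(q_j+m_j^2/2)s\big)$. The product rule gives
\[
d(\ell_1/\mathcal E_1)=q_1(\ell_2/\mathcal E_1)\,ds,\qquad d(\ell_2/\mathcal E_2)=q_2(\ell_1/\mathcal E_2)\,ds .
\]
Both ratios $\ell_j/\mathcal E_j$ start at $1$ and are nondecreasing up to the first zero of $\ell_1\ell_2$. So there is no such zero, and $\ell_j\ge\mathcal E_j$. It follows that $\Lambda:=\sup_{s\le T}\max\{\ell_1,\ell_2,1/\ell_1,1/\ell_2\}(s)$ has finite moments of all orders. Writing $\Delta:=\ell_1-\ell_2=\partial_pL$, we have
\begin{equation}\label{dom}
1/\Lambda\le L\le\Lambda\quad\hbox{and}\quad|\Delta|\le\Lambda\qquad\hbox{on }[0,T]\times[0,1].
\end{equation}
The means $(\E[\ell_1],\E[\ell_2])$ solve \eqref{ell} without the $dB$ terms, so they equal $(1,1)$. Thus $\E[L]=1$ and $\E[\Delta]=0$.

Now fix $p\in[0,1]$, so that $m$, $\beta$, and $\eta$ are constants. Because $pm_1=pm+\beta$ and $(1-p)m_2=(1-p)m-\beta$, the system \eqref{ell} gives
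\begin{equation}\label{dL}
dL=\eta\Delta\,ds+(mL+\beta\Delta)\,dB .
\end{equation}
Let $\phi(x)$ be $-2\log x$ or $2x\log x$, and put $F(s,p):=\E[\phi(L(s,p))]$. Differentiation in $p$, and It\^o's formula in $s$, yield
\[
\partial_pF=\E[\phi'(L)\Delta],\qquad \partial_{pp}F=\E[\phi''(L)\Delta^2],\qquad
\partial_sF=\E\Big[\eta\,\phi'(L)\Delta+\tfrac12\phi''(L)(mL+\beta\Delta)^2\Big].
\]
To justify this, note that $\phi(L)$, the three integrands above, and the It\^o integrand $\phi'(L)(mL+\beta\Delta)$ are continuous in $(s,p)$ and, by \eqref{dom}, bounded by a constant multiple of $\Lambda^4$. The It\^o integral therefore has mean zero, and dominated convergence gives both the formulas and their joint continuity on $[0,T]\times[0,1]$. Expanding the square, we find
\[
\partial_sF-\eta\,\partial_pF-\tfrac12\beta^2\partial_{pp}F=\E\Big[\tfrac12\phi''(L)\big(m^2L^2+2m\beta L\Delta\big)\Big].
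\]
For $\phi(x)=-2\log x$, the right-hand side is $m^2+2m\beta\,\E[\Delta/L]=m^2-m\beta\,\partial_pF$. For $\phi(x)=2x\log x$, it is $m^2\,\E[L]+2m\beta\,\E[\Delta]=m^2$. In both cases $F(0,p)=\phi(1)=0$. Setting $s=T-t$ proves \eqref{PDE}. \qed

\subsection{Proof of Corollary~\ref{cor:Cauchy}}\label{subsec:cor}
By \eqref{PDE}, $c_i=\kappa_if$ solves \eqref{Cauchy}. With this choice, \eqref{Cauchy'} reads $\cD C_i+\nu_i\,ma-\frac12\gamma_i\kappa_i^2m^2=0$, which $\nu_if-\frac12\gamma_i\kappa_i^2v$ solves, again by \eqref{PDE}. Both source terms are bounded, so Lemma~\ref{lem:Y}(ii) gives uniqueness. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Since $c_j=\kappa_jf$, formula \eqref{NE} says that $\sigma e^{r(T-t)}\pi_i^*(t,p)=k_i\,a(t,p)$. Thus $\pi_i^*$ is a bounded continuous function of $(t,p)$, and $\bm\pi^*$ is admissible and Markov. Averaging in \eqref{kappa} gives $\overline k=\overline\kappa/(1-\overline\lambda^V)$, whence
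\begin{equation}\label{k}
k_i-\lambda_i^V\overline k=\kappa_i,\qquad k_i-\lambda_i^M\overline k=\nu_i .
\end{equation}
Fix $(t,\bm x,p)$ and $i$. Inside integrals, $m$ and $a$ are evaluated along $(u,P(u))$. For a progressively measurable $\xi$ with $\|\xi\|^2:=\E\int_t^T\xi^2du<\infty$, define
\[
G(\xi):=\int_t^T\xi\,(m\,du+dW),\qquad\hbox{and let}\qquad Z(u):=\int_t^um\,dW .
\]
By \eqref{X}, an admissible $\pi_j$ leads to $X_j(T)=e^{r(T-t)}x_j+G(\sigma e^{r(T-\cdot)}\pi_j)$.

\medskip\noindent{\bf The value functions.}
By It\^o's formula and \eqref{PDE}, $df(u,P(u))=-ma\,du+(m-a)\,dW$. As $f(T,\cdot)=0$, this integrates to
\begin{equation}\label{gain}
G(a)=f(t,p)+Z(T).
\end{equation}
Hence $G(a)$ has mean $f(t,p)$ and variance $\E\int_t^Tm^2du$, which equals $v(t,p)$ by \eqref{PDE} and Lemma~\ref{lem:Y}(ii). Under $\bm\pi^*$, \eqref{k} gives
\begin{equation}\label{rel}
\begin{aligned}
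X_i(T)-\lambda_i^M\overline X(T)&=e^{r(T-t)}(x_i-\lambda_i^M\overline x)+\nu_i\,G(a),\\
X_i(T)-\lambda_i^V\overline X(T)&=e^{r(T-t)}(x_i-\lambda_i^V\overline x)+\kappa_i\,G(a).
\end{aligned}
\end{equation}
Inserting this in \eqref{J} and using Corollary~\ref{cor:Cauchy} proves \eqref{value}.

\medskip\noindent{\bf The equilibrium property.}
Let investor $i$ switch to $\pi_i\otimes_{t+h}\pi_i^*$. Since $\bm\pi^*$ does not depend on wealth and trading does not affect $P$, the other investors' holdings are unchanged, and so are hers from time $t+h$ on. The only effect is to add $G(\xi)$ to $X_i(T)$, where
\[
\xi(u):=\sigma e^{r(T-u)}\big(\pi_i(u)-\pi_i^*(u,P(u))\big)1_{[t,t+h)}(u).
\]
The two lines of \eqref{rel} change by $\alpha_MG(\xi)$ and $\alpha_VG(\xi)$, with $\alpha_M:=1-\lambda_i^M/N$ and $\alpha_V:=1-\lambda_i^V/N$. Let $\delta J$ denote the left-hand side of \eqref{h2}. Expanding the variance, and using \eqref{gain} and $\gamma_i\kappa_i\alpha_V=\alpha_M$, we get
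\begin{equation}\label{dJ}
\delta J=\alpha_M\Big(\E[G(\xi)]-\E[Z(T)G(\xi)]\Big)-\frac{\gamma_i\alpha_V^2}{2}\Var[G(\xi)] .
\end{equation}

Write $G(\xi)=I+\int_t^T\xi\,dW$, where $I:=\int_t^{t+h}\xi m\,du$. By the Cauchy--Schwarz inequality, $\|I\|_{L^2}\le K\sqrt h\,\|\xi\|$. It\^o's isometry gives $\E\big[Z(T)\int_t^T\xi\,dW\big]=\E[I]=\E[G(\xi)]$. Since $Z$ is a martingale with $\|Z(t+h)\|_{L^2}\le K\sqrt h$, it follows that
\[
\E[G(\xi)]-\E[Z(T)G(\xi)]=-\E[Z(T)I]=-\E[Z(t+h)I]\le K^2h\,\|\xi\| .
\]
When $4K^2h\le1$, the triangle inequality for standard deviations gives
\[
\Var[G(\xi)]^{1/2}\ge\|\xi\|-\|I\|_{L^2}\ge\tfrac12\|\xi\|.
\]
Substituting both bounds in \eqref{dJ} and maximizing over $\|\xi\|$, we conclude that
\[
\delta J\le\alpha_MK^2h\,\|\xi\|-\frac{\gamma_i\alpha_V^2}{8}\|\xi\|^2\le\frac{2\alpha_M^2K^4h^2}{\gamma_i\alpha_V^2}=2\gamma_i\kappa_i^2K^4h^2 .
\]
This is \eqref{h2}. Dividing by $h$ and letting $h\downarrow0$ yields \eqref{E}. \qed

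\begin{thebibliography}{99}

\bibitem{BC}
{\sc S.~Basak and G.~Chabakauri}, {\em Dynamic mean-variance asset allocation}, Rev. Financ. Stud., 23 (2010), pp.~2970--3016.

\bibitem{BKM}
{\sc T.~Bj\"ork, M.~Khapko, and A.~Murgoci}, {\em On time-inconsistent stochastic control in continuous time}, Finance Stoch., 21 (2017), pp.~331--360.

\bibitem{CT}
{\sc A.~Chouhan and D.~Thirumulanathan}, {\em Inefficiency and redistribution in a partial-information relative-performance portfolio game}, preprint, arXiv:2612.24148, 2026.

\bibitem{Friedman}
{\sc A.~Friedman}, {\em Stochastic Differential Equations and Applications, Vol.~1}, Academic Press, New York, 1975.

\bibitem{HS00}
{\sc D.~Heath and M.~Schweizer}, {\em Martingales versus PDEs in finance: an equivalence result with examples}, J. Appl. Probab., 37 (2000), pp.~947--957.

\bibitem{HJZ}
{\sc Y.~Hu, H.~Jin, and X.~Y. Zhou}, {\em Time-inconsistent stochastic linear-quadratic control}, SIAM J. Control Optim., 50 (2012), pp.~1548--1572.

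\bibitem{HS}
{\sc Y.-J. Huang and L.-H. Sun}, {\em Partial information in a mean-variance portfolio selection game}, arXiv:2312.04045. Numbering refers to the version of September 2025.

\bibitem{KS}
{\sc I.~Karatzas and S.~E. Shreve}, {\em Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York, 1991.

\bibitem{Pardoux79}
{\sc E.~Pardoux}, {\em Stochastic partial differential equations and filtering of diffusion processes}, Stochastics, 3 (1979), pp.~127--167.

\bibitem{Pardoux82}
{\sc E.~Pardoux}, {\em \'Equations du filtrage non lin\'eaire, de la pr\'ediction et du lissage}, Stochastics, 6 (1982), pp.~193--231.

\bibitem{SH}
{\sc J.~Sass and U.~G. Haussmann}, {\em Optimizing the terminal wealth under partial information: the drift process as a continuous time Markov chain}, Finance Stoch., 8 (2004), pp.~553--577.

\bibitem{Tychonoff}
{\sc A.~Tychonoff}, {\em Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur}, Mat. Sb., 42 (1935), pp.~199--216.

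\bibitem{Wonham}
{\sc W.~M. Wonham}, {\em Some applications of stochastic differential equations to optimal nonlinear filtering}, J. SIAM Control Ser. A, 2 (1965), pp.~347--369.

\end{thebibliography}

\end{document}
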